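# Shortest design-based confidence intervals in nested instrumental variable analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pair-of-pairs design of Chen, Li, Harhay and Zhang (2025), each matched stratum gives a weaker instrument to one pair and a stronger instrument to the other. Their intervals for the sample average effects among always-compliers and switchers use one particular contrast and a conservative variance estimator. We determine how much shorter any design-based interval can be. We assume that both stages of the design are randomized and that covariates are used only for matching. Length is evaluated on independent, identically distributed strata with a fixed positive share of the target group. For outcomes with finitely many values, the optimal asymptotic length is given at every law of the data by a quadratic program and a linear program. A single interval attains it and is valid in every finite population. Under two-sided noncompliance, an overlap condition and independent units, the optimal length is at least $\sqrt3/2$ times the published length for always-compliers and $1/\sqrt2$ times it for switchers. Both constants are sharp. In an explicit family with heterogeneous effects no improvement is possible, although the variance estimator is strictly conservative. With dependent units the ratio can be arbitrarily small. Under one-sided noncompliance the contrast itself can be improved. For the PLCO trial, a calculation from published counts that treats units as independent shortens the switcher interval by about 31% and changes the sign of the estimate.

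## 1 Introduction

### 1.1 Conservative design-based inference

A design-based confidence interval treats potential outcomes as fixed and covers a sample average effect over repetitions of the assignment. The variance of the usual estimators contains a term that measures how much effects vary, and the data do not identify this term. The standard remedy, going back to Neyman (1923), is to drop it; Imai (2008) studied this choice for matched pairs.

Part of the term can sometimes be recovered. Robins (1988) did so for binary outcomes. Aronow et al. (2014) and Imbens and Menzel (2021) used the least favorable coupling of the two outcome distributions, and Wang et al. (2020) extended such bounds to covariates and noncompliance. Fogarty (2018) used stratum-level covariates, while Harshaw et al. (2021) optimized over quadratic variance bounds in general designs.

These results fix an estimator and bound its variance, so they do not exclude a shorter interval of another kind. Semiparametric theory compares all regular estimators, but for a superpopulation target; see Bai et al. (2023) for matched pairs with noncompliance and Wang et al. (2024) for nested instruments. A sample effect can be estimated more precisely than that target (Imbens, 2004).

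### 1.2 Nested IV: four arms in one stratum

Wang et al. (2024) introduced nested instrumental variables (IVs), under which everyone who complies with the weaker IV also complies with the stronger one. Always-compliers respond to both IVs, and switchers respond only to the stronger. Chen et al. (2025), henceforth CLHZ, built design-based intervals for both groups. They noted that their variance estimators are conservative and found the excess small in simulations.

Their design offers two possible routes to a shorter interval. The four arms are linked by monotonicity and the exclusion restriction, so a better contrast may exist. The joint outcomes of four units may also reveal effect heterogeneity that a single pair would hide.

### 1.3 An efficiency bound for the pair-of-pairs design

We measure what each route can deliver and show that, for outcomes with finitely many values, there is no other route.

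First, for such outcomes we find the optimal asymptotic length among all design-based confidence sets (Theorem 1). The lower bound assumes nothing about the form of the set.

Second, we identify the best contrast under overlap conditions. With two-sided noncompliance it is the CLHZ contrast (Theorem 2). With one-sided noncompliance and finitely many outcome values, the only available corrections are antisymmetric functions of the two control outcomes (Theorem 3).

Third, we construct populations in which the CLHZ intervals cannot be shortened (Theorem 4), and we compute the largest possible improvement (Theorem 5).

Section 2 sets out the design and the criterion. Section 3 gives the efficiency bound, and Section 4 evaluates it. Section 5 returns to the Prostate, Lung, Colorectal and Ovarian (PLCO) Cancer Screening Trial, and Section 6 discusses limitations. Supplemental Material A contains the proofs.

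## 2 Study design and notation

### 2.1 Assignment; potential outcomes; principal strata

There are $I$ strata, each made of two pairs. One pair receives the arms $\{1_a,0_a\}$ of the weaker IV, and the other receives the arms $\{1_b,0_b\}$ of the stronger IV. A stratum thus has eight possible assignments.

**Assumption 1 (Randomization).** The eight assignments are equally likely, independently across strata.

The next assumption collects the stable unit treatment value, exclusion, partial monotonicity and nested IV assumptions of CLHZ.

**Assumption 2 (Nested IV).** A unit is a triple $(t,r_0,r_1)$. The outcomes $r_0,r_1$ lie in a known closed set $\mathcal R\subseteq\mathbb R$. The type $t=(d_{1_a},d_{0_a},d_{1_b},d_{0_b})$ is one of the seven vectors below. In arm $z$, the unit shows treatment $D=d_z$ and outcome $R=r_{d_z}$.

| ANT | SW-N | ACO | SW-A | AAT | AT-NT | NT-AT |
|---|---|---|---|---|---|---|
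| 0000 | 0010 | 1010 | 1110 | 1111 | 1100 | 0011 |

Here ACO denotes always-compliers. The switchers SW-N and SW-A are, respectively, never-takers and always-takers under the weaker IV. The other four types comply with neither IV.

A *stratum* $s$ is a list of four units. A *table* is a finite population $\mathcal F=(s_1,\dots,s_I)$, with empirical law $\Pi_{\mathcal F}$. The *record* of a stratum, $O=(D_z,R_z)_z$, lists what is seen in the four arms.

For a function $f$ of the record, let $Kf(s)$ be the average of $f$ over the eight assignments of $s$. For a signed measure $\nu$ on strata, let $M\nu$ be the induced measure on records, so that $\int f\,dM\nu=\int Kf\,d\nu$. We write $Pf$ for $\int f\,dP$. All laws of strata are taken to have outcomes with finite fourth moments.

### 2.2 Estimands and the CLHZ interval

The *target group* is either the always-compliers or the switchers. The estimand $\theta_{\mathcal F}$ is the average of $r_1-r_0$ over the target units of the table. Set $(c_{1_a},c_{0_a},c_{1_b},c_{0_b})$ equal to $(1,-1,0,0)$ for always-compliers and $(-1,1,1,-1)$ for switchers. CLHZ use the contrast $V_\theta=\sum_z c_z(R_z-\theta D_z)$. By the list of types,

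$$
KV_\theta(s)=\mu_\theta(s):=\frac14\sum_{\text{target units of }s}(r_1-r_0-\theta). \tag{1}
$$

For a record law $P=M\Pi$, define

$$
q=P\sum_z c_zD_z,\qquad \theta_P=q^{-1}P\sum_z c_zR_z,\qquad V=V_{\theta_P},\qquad \mu=\mu_{\theta_P},\qquad \sigma^2=PV^2 .
$$

Then $q$ is the share of the target group, and $PV=\Pi\mu=0$. We consider laws with $q>0$ and $\sigma>0$. The average randomization variance of $V$ is $\sigma^2-\Pi\mu^2$. The CLHZ interval inverts a studentized test that estimates this variance by the sample variance of the contrasts, whose limit is $\sigma^2$.

### 2.3 Validity and length

A *procedure* is a sequence of sets $\mathcal C_I$, possibly randomized, computed from the assignments and the records. Fix $\alpha\in(0,1)$, and let $\zeta$ be the standard normal $1-\alpha/2$ quantile.

**Definition 1 (Validity).** A sequence of tables is *regular* if its empirical laws converge weakly, together with fourth moments, to a law $\Pi$ with $q>0$ and $\Pi\mu^2<\sigma^2$. A procedure is *asymptotically valid* if

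$$
\liminf_{I\to\infty}\Pr(\theta_{\mathcal F}\in\mathcal C_I\mid\mathcal F)\ge1-\alpha
$$

along every regular sequence. It is *finite-sample valid* if its coverage is at least $1-\alpha$ for every table that contains a target unit.

The CLHZ intervals are asymptotically valid, by their Theorems 1 and 2.

To compare lengths, we draw strata independently from a law $\Pi$ and label the units at random. That is, $\Pi$ is invariant under the eight relabelings that preserve the pairing. The assignment is then independent of the record, so the law of the data depends only on $P=M\Pi$. Averaging any $\Pi$ over these relabelings changes neither $M\Pi$ nor $\Pi\mu^2$.

**Definition 2 (Length).** A procedure has *length at most $\ell$ at $P$* if $\Pr\{\sqrt I\operatorname{diam}(\mathcal C_I)>\ell+\epsilon\}\to0$ for every $\epsilon>0$. Let $\ell^*(P)$ be the infimum of such $\ell$ over asymptotically valid procedures.

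Solving the quadratic inequality that defines the CLHZ interval shows that $\sqrt I$ times its diameter converges in probability to

$$
\ell_0(P)=2\zeta\sigma/q .
$$

## 3 Optimal length for the always-complier and switcher effects

### 3.1 The general bound

The least heterogeneity consistent with the data is

$$
H(P)=\inf\{\Pi\mu^2: M\Pi=P\}. \tag{2}
$$

When $\mathcal R$ is finite, (2) is a linear program. In that case, let $\mathcal S_P$ be the set of strata whose eight records all have positive probability under $P$, and define

$$
v(P)=\min\{Pf^2: Kf=\mu\text{ on }\mathcal S_P\}. \tag{3}
$$

Since $V$ is feasible, $v(P)\le\sigma^2$. Write $\phi$ for the minimizer, set to zero off the support of $P$.

**Theorem 1 (Optimal length).** *Let $\mathcal R$ be finite. Under Assumptions 1 and 2, every record law $P$ with $q>0$ and $\sigma>0$ satisfies*

$$
\ell^*(P)=\frac{2\zeta}{q}\sqrt{v(P)-H(P)} .
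$$

*One finite-sample valid interval, which does not depend on $P$, has length at most $\ell^*(P)$ at every such $P$.*

*Sketch of proof.* For the lower bound, we perturb a minimizer of (2) so that the record law moves in the direction $\phi-E(\mu\mid O)$. Under a diffuse prior on the size of the perturbation, the scaled sample effect has a limiting normal posterior with variance $v-H$. For the upper bound, we test each table with a statistic chosen for that table and report the range of effects among the tables retained. Section A.2 gives the details.

### 3.2 Two-sided noncompliance

**Condition 1 (Two-sided overlap).** There are probability laws $G_0,G_1$ on $\mathcal R$ such that, with $G=\frac12(\delta_0\otimes G_0+\delta_1\otimes G_1)$, the law $P$ has a density with respect to $G^{\otimes4}$ that is bounded away from zero on bounded sets.

For finite $\mathcal R$, this holds if every record is possible. For continuous outcomes, it holds if each treatment pattern occurs and has a positive continuous outcome density.

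**Theorem 2 (The CLHZ contrast is efficient).** *Under Assumptions 1 and 2 and Condition 1,*

$$
\ell^*(P)\ge\frac{2\zeta}{q}\sqrt{\sigma^2-H(P)} .
$$

*If $\mathcal R$ is compact, equality holds and is attained by a finite-sample valid interval. If $\mathcal R$ is finite, $V$ is the only feasible function in (3) on the support of $P$.*

The reason is visible in Assumption 2. The first five types form a chain in which each step changes the treatment in exactly one arm. Each arm can therefore be perturbed without disturbing the others.

**Remark 1 (Few switchers).** If $|r_1-r_0-\theta_P|\le B$ for all units, then $H(P)\le qB^2$. Under Condition 1, the relative gain therefore vanishes as the target group becomes rare, provided that $B/\sigma$ stays bounded.

### 3.3 One-sided noncompliance

**Condition 2 (One-sided overlap).** The set $\mathcal R$ is finite, and the support of $P$ consists of all records with $D_{0_a}=D_{0_b}=0$.

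Write $Y_z=R_z-\theta_PD_z$ and $\psi(x,y)=E_P(V\mid R_{0_a}=x,R_{0_b}=y)$.

**Theorem 3 (Efficient contrast under one-sided noncompliance).** *Under Assumptions 1 and 2 and Condition 2, the feasible functions in (3) are exactly $V-g(R_{0_a},R_{0_b})$ with $g(x,y)=-g(y,x)$. The minimizer has $g(x,y)=\{\psi(x,y)-\psi(y,x)\}/2$. If the four units of a stratum are exchangeable, then*

$$
\begin{aligned}
\text{always-compliers:}\quad&\phi=Y_{1_a}-\tfrac12(R_{0_a}+R_{0_b}), &v&=\sigma^2-\tfrac14P(R_{0_a}-R_{0_b})^2,\\
\text{switchers:}\quad&\phi=Y_{1_b}-Y_{1_a}, &v&=\sigma^2-P(R_{0_a}-R_{0_b})^2 .
\end{aligned} \tag{4}
$$

The second contrast gives the familiar Wald ratio between two levels of an instrument (Imbens and Angrist, 1994). Theorems 1 and 3 add that no further use of the four arms helps, except through $H$.

## 4 Size of the possible improvement

### 4.1 Populations in which nothing can be gained

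We say that units are *independent* if the four units of a stratum are independent draws from one law.

**Theorem 4 (Exact optimality of the CLHZ intervals).** *Under Assumptions 1 and 2, $\ell^*(P)=\ell_0(P)$ in each of the following cases.*

*(a) Condition 1 holds, and the effect is constant in the target group.*

*(b) Units are independent, $(r_0,r_1)$ is independent of type with marginals $F_0,F_1$, and $0<P(D_z=1)<1$ in every arm. The difference of independent draws from $F_1$ and $F_0$ is symmetric about its mean. If the target group is the switchers, then also*

$$
q\le2\,P(D_{0_a}=1)\,P(D_{1_a}=0). \tag{5}
$$

**Remark 2 (Conservative but unimprovable).** Part (b) covers normal marginals with standard deviations $s_0\ne s_1$. The data then refute a constant effect. The CLHZ variance is too large by at least $q(s_1-s_0)^2/4$, however $r_0$ and $r_1$ are coupled within a unit. Even so, none of this excess can be removed. Another population produces the same data, and its effects average to $\theta_P$ within every pair that contains a target unit.

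**Remark 3 (The restriction on switchers).** Some restriction like (5) is needed. Take $\mathcal R=\{0,1\}$ and independent SW-N units with $r_1=0$ and $r_0$ a fair coin. Any two values of $r_0$ in a stratum are seen together under some assignment, which forces $H=1/16$. By Lemma 2 below, $H$ stays positive when a small share of the other types is added.

### 4.2 The largest gain

We say that units are *matched* if they are independent draws from one law given a latent stratum variable with finitely many values.

**Theorem 5 (Sharp limits on improvement).** *Let $\mathcal R$ be finite and contain $\{0,1\}$. Under Assumptions 1 and 2, the infimum of $\ell^*(P)/\ell_0(P)$ in each class of laws is as follows.*

| Units | Noncompliance | Always-compliers | Switchers |
|---|---|---|---|
| Independent | Two-sided (Condition 1) | $\sqrt3/2$ | $1/\sqrt2$ |
| Independent | One-sided (Condition 2) | $1/2$ | $0$ |
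| Matched | Either condition | $0$ | $0$ |

*The entries in the first row are lower bounds for every closed $\mathcal R$.*

**Remark 4 (Value of the second pair).** The CLHZ interval for always-compliers ignores the pair that receives the stronger IV. Under Condition 1 that pair cannot improve the contrast, but it can reveal heterogeneity. In the example behind the last row, the weaker pair shows outcomes $(1,0)$ or $(0,1)$ with equal probability. Two unaffected units with different outcomes would show the same. Agreement with the second pair rules out that explanation.

## 5 Implications for the PLCO study

CLHZ report $I=3071$ strata. The colorectal cancer counts in arms $(1_a,0_a,1_b,0_b)$ are $(51,61,47,45)$, and the numbers screened are $(1602,0,2422,0)$. No control was recorded as screened, so we treat noncompliance as one-sided.

The contrasts in (4) estimate the switcher effect as $(47-51)/820=-0.49\%$, against the published $1.46\%$. They estimate the always-complier effect as $(51-53)/1602=-0.12\%$, against the published $-0.62\%$.

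We have only the marginal counts, so the following lengths are approximate. We treat units as independent, pool the two control risks, and neglect the small contribution of $\theta_PD_z$ to the variances. Coupling the target group's binary outcomes monotonically gives $H\le q|\theta_P|/4$.

| Target group | $I\sigma^2$ | $Iv$ | $IH$ at most | $\ell^*/\ell_0$ | Approximate 95% interval |
|---|---|---|---|---|---|
| Always-compliers | 102 | 76 | 0.5 | 0.86 | $-1.2\%$ to $0.9\%$ |
| Switchers | 201 | 96 | 1 | 0.69 | $-2.8\%$ to $1.9\%$ |

Under this working model, changing the contrast captures almost all of the possible gain. The ordering of the two point estimates reverses, although both intervals contain zero.

The gain relies on the two control arms having the same risk, which Assumptions 1 and 2 imply here. If baseline risk shifted between the two enrollment periods, the CLHZ contrast would remove a common additive shift, whereas (4) would not.

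## 6 Summary and discussion

For outcomes with finitely many values, the optimal design-based variance is the variance of the best unbiased contrast minus the least heterogeneity consistent with the data. Under the overlap conditions, the nested IV structure determines the first term explicitly. The second term can be zero despite evident heterogeneity, or it can account for nearly all of $\sigma^2$.

Our results concern full randomization and do not cover the partly biased scheme of CLHZ. They also exclude procedures that use covariates after matching. For unbounded outcomes we prove attainment only in the cases of Theorem 4. Finally, the interval in Theorem 1 searches over all tables. It shows that the bound is attainable, but we do not propose it as a practical algorithm.

## Supplemental Material A: Proofs

### A.1 Lemmas

We use Le Cam's first and third lemmas in the following form (van der Vaart, 1998, Chapter 6). Suppose that $(W_I,dQ_I/dP_I)$ converges in law under $P_I$ to $(W,\Lambda)$, with $E\Lambda=1$. Then $Q_I$ is contiguous to $P_I$, and under $Q_I$ the variable $W_I$ converges to the law $A\mapsto E\{\Lambda 1(W\in A)\}$.

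Call a finite signed measure $\nu$ on strata *admissible* if it has total mass zero, has bounded support, and satisfies $M|\nu|\le CP$ for some constant $C$. Its *score* $e=dM\nu/dP$ is bounded and has mean zero. The scores form a linear space.

**Lemma 1 (Lower bound).** *Let $M\Pi=P$ and $\Pi\mu^2<\sigma^2$. For $S\sim\Pi$ with record $O$, put $m(O)=E\{\mu(S)\mid O\}$. Let $f\in L^2(P)$ satisfy $Kf=\mu$ almost everywhere under $\Pi$ and under $|\nu|$ for every admissible $\nu$. If $f-m$ lies in the $L^2(P)$ closure of the scores, then*

$$
\ell^*(P)\ge(2\zeta/q)\,(Pf^2-\Pi\mu^2)^{1/2}.
$$

*Proof.* Fix an asymptotically valid procedure with length at most $\ell$ at $P$, and an admissible $\nu$ with score $e$. After averaging over relabelings, we may take $\Pi$ and $\nu$ invariant. Put

$$
\xi=\mu(S)-m(O),\qquad w=E_\Pi\xi^2,\qquad \tau=Pe^2,\qquad k=\int(\mu-Km)\,d\nu=P\{(f-m)e\}.
$$

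*Step 1: Local populations.* Fix $L>0$. For $|h|\le L$ and large $I$, draw strata independently from the probability law

$$
\Pi_{I,h}=(1-I^{-1/2}L\|\nu\|)\,\Pi+I^{-1/2}(L|\nu|+h\nu),
$$

where $\|\nu\|$ is the mass of $|\nu|$. Call a stratum *exceptional* if it comes from the second term. The record law is

$$
P_{I,h}=\{1+I^{-1/2}(Le_0+he)\}P,\qquad e_0=dM|\nu|/dP-\|\nu\|.
$$

Since $e_0$ and $e$ are bounded with mean zero, $P_{I,h}^{\otimes I}$ is contiguous to $P^{\otimes I}$. The bound on the diameter therefore holds under each $h$.

The exceptional strata make up a fraction $O_p(I^{-1/2})$ and have bounded outcomes. Hence $\Pi_{\mathcal F}$ converges in probability to $\Pi$, weakly and in fourth moments. There are thus sets of tables, with probability tending to one, such that every sequence chosen from them is regular. Choosing a table of nearly smallest coverage from each set shows that the unconditional coverage under $h$ has lower limit at least $1-\alpha$.

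*Step 2: Decomposition of the estimand.* Let $k_0=\int(\mu-Km)\,d|\nu|$. The contribution of the exceptional strata to $I^{-1/2}\sum_i\xi_i$ has mean $Lk_0+hk$. Its variance is $O(I^{-1/2})$, because $m\in L^2(P)$ and $M|\nu|\le CP$.

Set $\xi_i'=\xi_i$ for the other strata. For an exceptional stratum, draw $\xi_i'$ afresh from the conditional law of $\xi$ given $O=O_i$ under $\Pi$. The fresh draws contribute mean zero and variance $O(I^{-1/2})$ to $U_I=I^{-1/2}\sum_i\xi_i'$.

By (1), $\Pi_{\mathcal F}\mu=q_{\mathcal F}(\theta_{\mathcal F}-\theta_P)$, where $q_{\mathcal F}$ is the target share of the table. Also $q_{\mathcal F}\to q$ in probability and $\sqrt I\,\Pi_{\mathcal F}\mu=O_p(1)$. Therefore

$$
q\sqrt I(\theta_{\mathcal F}-\theta_P)=I^{-1/2}\sum_i m(O_i)+Lk_0+hk+U_I+o_p(1).
$$

Let $\tilde\theta_I$ be the midpoint of the convex hull of $\mathcal C_I$, or zero if that set is empty or unbounded. Define the statistic

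$$
T_I=q\sqrt I(\tilde\theta_I-\theta_P)-I^{-1/2}\sum_i m(O_i)-Lk_0 .
$$

By Step 1, for every $b>q\ell/2$ and $|h|\le L$,

$$
\liminf_I\Pr\nolimits_h(|T_I-hk-U_I|\le b)\ge1-\alpha. \tag{A1}
$$

*Step 3: The limit experiment.* The conditional law of $U_I$ given the data is the same under every $h$ as under $\Pi$. Under $\Pi$, the $\xi_i$ are conditionally independent and centered. Their average conditional variance tends to $w$, and the conditional Lindeberg sum has expectation $E\{\xi^21(|\xi|>\epsilon\sqrt I)\}\to0$. The conditional law of $U_I$ thus tends to $N(0,w)$ in probability. By contiguity, this also holds under $h=0$.

Put $X_I=I^{-1/2}\sum_i e(O_i)/\{1+I^{-1/2}Le_0(O_i)\}$. Under $h=0$, $X_I$ tends in law to $N(0,\tau)$. For the data together with the $\xi_i'$, the log likelihood ratio of $h$ to $0$ is $hX_I-h^2\tau/2+o_p(1)$.

Along a subsequence, $(T_I,X_I,U_I)$ converges under $h=0$ to $(T,X,U)$, where $T\in[-\infty,\infty]$ and $U\sim N(0,w)$ is independent of $(T,X)$. By Le Cam's third lemma, the limit under $h$ has density $\exp(hX-h^2\tau/2)$ relative to this law. The event in (A1) is closed, so its probability in the limit is at least $1-\alpha$ for $|h|\le L$.

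*Step 4: A normal prior.* The limit laws are defined for all real $h$. Give $h$ the prior $N(0,1/\eta)$, with $\eta>0$. Given $(T,X)$, the variable $hk+U$ is then normal with variance $w+k^2/(\tau+\eta)$. Among intervals of length $2b$, the centered one has the largest normal probability. Hence, for a standard normal $W$,

$$
(1-\alpha)\Pr(|h|\le L)\le\Pr\big[\{w+k^2/(\tau+\eta)\}^{1/2}|W|\le b\big].
$$

Letting $L\to\infty$ and $b\downarrow q\ell/2$ gives $\{q\ell/(2\zeta)\}^2\ge w+k^2/(\tau+\eta)$. Now let $e\to f-m$ in $L^2(P)$, and then let $\eta\to0$. The right side tends to

$$
w+P(f-m)^2=E_\Pi\{f(O)-\mu(S)\}^2=Pf^2-\Pi\mu^2 .
$$

The first equality uses $E(\xi\mid O)=0$, and the second uses $Kf=\mu$. ∎

**Lemma 2 (Lower semicontinuity).** *Let $\mathcal R$ be compact. Then the infimum in (2) is attained. If $P_n=M\Pi_n\to P$ weakly, then $\theta_{P_n}\to\theta_P$ and $\liminf_n\Pi_n\mu_{\theta_{P_n}}^2\ge H(P)$. In particular, $\liminf_n H(P_n)\ge H(P)$.*

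*Proof.* The quantity $\theta_P$ is a ratio of integrals of continuous functions, with denominator $q>0$. The space of strata is compact, and $K$ preserves continuity. Every subsequence of $\Pi_n$ therefore has a weak limit point $\Pi$ with $M\Pi=P$. The claims follow because $\mu_\theta(s)$ is jointly continuous. ∎

**Lemma 3 (Perturbing one arm at a time).**

*(a) Under Condition 1, every $g\in L^2(P)$ orthogonal to all scores is constant.*

*(b) Under Condition 2, $Kg=0$ on $\mathcal S_P$ if and only if $g$ is an antisymmetric function of $(R_{0_a},R_{0_b})$ on the support of $P$.*

*Proof.* (a) Fix a large $n$, and in this part let $G_0,G_1$ denote the laws of Condition 1 conditioned on $[-n,n]$, with $G$ formed from them. Then $G^{\otimes4}\le CP$.

Let $f$ be a bounded function of $(D,R)$ with $Gf=0$. Write $fG=\delta_1\otimes\beta_1-\delta_0\otimes\beta_0$. The signed measures $\beta_0$ and $\beta_1$ have the same total mass $\gamma$, so

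$$
J=\beta_0\otimes G_1+G_0\otimes\beta_1-\gamma\,G_0\otimes G_1
$$

has marginals $\beta_0$ and $\beta_1$. For each arm $z$, the chain ANT, SW-N, ACO, SW-A, AAT contains consecutive types $t_z^-,t_z^+$ that differ only in $d_z$. The signed measure on units

$$
\rho_z^f=(\delta_{t_z^+}-\delta_{t_z^-})\otimes J
$$

has image $fG$ in arm $z$ and image zero in the other arms. The law $\rho_*=\frac12(\delta_{\rm ANT}+\delta_{\rm AAT})\otimes G_0\otimes G_1$ has image $G$ in every arm.

Fix a reference assignment, a nonempty set $B$ of arms, and bounded centered functions $f_z$ for $z\in B$. Let $\nu$ be the product measure that puts $\rho_z^{f_z}$ at the position receiving $z\in B$ under the reference assignment, and $\rho_*$ at the other positions. It is admissible, since $M|\nu|\le C'G^{\otimes4}$. An assignment gives image zero unless it agrees with the reference assignment on $B$. Hence $M\nu$ is a positive multiple of $(\prod_{z\in B}f_z)\,G^{\otimes4}$.

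Such products span a dense subspace of the centered functions in $L^2(G^{\otimes4})$. So $g$ is constant $G^{\otimes4}$-almost everywhere. Letting $n\to\infty$ shows that $g$ is constant $P$-almost everywhere.

(b) Here $\mathcal S_P$ consists of the strata whose units have types ANT, SW-N or ACO. Take $G_0=G_1$ uniform on $\mathcal R$. The measures $\rho_{1_a}^f$ and $\rho_{1_b}^f$ use only these types.

Replace $\rho_*$ by $\frac12(\delta_{\rm ANT}+\delta_{\rm ACO})\otimes G_0\otimes G_1$. Its image is $G$ in the encouraged arms $1_a,1_b$ and $\delta_0\otimes G_0$ in the control arms. For a control arm and a function $f$ with $G_0f=0$, use $\delta_{\rm ACO}\otimes fG_0\otimes G_1$. Its image is $\delta_0\otimes fG_0$ in both control arms and zero in the encouraged arms.

Form $\nu$ as before, with $B$ containing an encouraged arm. An assignment with nonzero image must keep that arm at its position, which fixes the whole pair. Swapping the units of the other pair gives image zero if either of its arms is in $B$, and leaves the image unchanged otherwise. So $M\nu$ is again a positive multiple of $\prod_{z\in B}f_z$ times the uniform law on the support of $P$.

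If $Kg=0$ on $\mathcal S_P$, then $g$ is orthogonal to all these products under that uniform law. It therefore depends only on $(R_{0_a},R_{0_b})$. A stratum with $r_0=x$ throughout one pair and $r_0=y$ throughout the other gives $g(x,y)+g(y,x)=0$. Conversely, exchanging the IVs between the two pairs exchanges $R_{0_a}$ and $R_{0_b}$, so every antisymmetric $g$ has $Kg=0$. ∎

### A.2 Proof of Theorem 1

*Step 1: Lower bound.* Let $\Pi$ attain (2). It is supported on $\mathcal S_P$, as is every admissible $\nu$. Jensen's inequality gives $v\ge H$. We may assume $v>H$, so that $\Pi\mu^2<\sigma^2$.

Let $\mathcal N=\{g\in L^2(P):Kg=0\text{ on }\mathcal S_P\}$. By finite-dimensional duality, $\mathcal N^\perp$ is the set of densities $dM\nu/dP$ of signed measures $\nu$ on $\mathcal S_P$. Its centered members are exactly the scores. Minimality gives $\phi\in\mathcal N^\perp$, and $m=dM(\mu\Pi)/dP$ also lies in $\mathcal N^\perp$. Both have mean $\Pi\mu=0$. Thus $\phi-m$ is a score, and Lemma 1 applies with $f=\phi$.

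*Step 2: The interval.* We invert tests over tables, as Rigdon and Hudgens (2015) did, with a preliminary screen in the manner of Berger and Boos (1994). Let $\hat P$ be the empirical law of the records, let $N$ be the number of possible records, and put $\alpha_I=\alpha/\log(I+2)$.

For a table $\mathcal F$ containing a target unit, set $P_{\mathcal F}=M\Pi_{\mathcal F}$ and $A_{\mathcal F}=\{o:P_{\mathcal F}(o)\ge I^{-1/2}\}$. Let $\phi_{\mathcal F}$ minimize $P_{\mathcal F}f^2$ among functions that vanish off $A_{\mathcal F}$ and satisfy $Kf=\mu_{\theta_{\mathcal F}}$ on every stratum whose eight records lie in $A_{\mathcal F}$. This problem is feasible by (1). Retain $\mathcal F$ if

$$
I\sum_o\frac{\{\hat P(o)-P_{\mathcal F}(o)\}^2}{P_{\mathcal F}(o)}\le\frac N{\alpha_I}
\qquad\text{and}\qquad
\sqrt I\,|(\hat P-P_{\mathcal F})\phi_{\mathcal F}|\le b_{\mathcal F}. \tag{A2}
$$

Here $0/0=0$, and $b_{\mathcal F}$ is the $1-\alpha+\alpha_I$ quantile of the second statistic under randomization of $\mathcal F$. Let $\mathcal C_I$ be the convex hull of the values $\theta_{\mathcal F}$ over retained tables.

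Under the true table, the first statistic has mean at most $N$. By Markov's inequality, the first requirement fails with probability at most $\alpha_I$. The second fails with probability at most $\alpha-\alpha_I$. The interval is therefore finite-sample valid.

*Step 3: Its length.* Let $A$ be the support of $P$, and put $\epsilon_I=(\log I/I)^{1/2}$. With probability tending to one, $\hat P$ is supported on $A$ and $\|\hat P-P\|\le\epsilon_I$. The bounds below are uniform over such data and over retained tables.

The first requirement in (A2) gives $P_{\mathcal F}-P=O(\epsilon_I)$ and $P_{\mathcal F}(A^c)=O(\epsilon_I^2)$. Hence $A_{\mathcal F}=A$ for large $I$, and both $\theta_{\mathcal F}-\theta_P$ and $q_{\mathcal F}-q$ are $O(\epsilon_I)$. On $A$, the function $\phi_{\mathcal F}$ is the residual from a weighted projection of $V_{\theta_{\mathcal F}}$ on the fixed space $\mathcal N$. This projection is smooth in the positive weights, so $\phi_{\mathcal F}-\phi=O(\epsilon_I)$.

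A stratum outside $\mathcal S_P$ gives a record outside $A$ with probability at least $1/8$. Thus $\Pi_{\mathcal F}(\mathcal S_P^c)=O(\epsilon_I^2)$, and

$$
\begin{aligned}
q(\theta_{\mathcal F}-\theta_P)&=\Pi_{\mathcal F}\mu+O(\epsilon_I^2)=P_{\mathcal F}\phi+O(\epsilon_I^2)\\
&=\hat P\phi-(\hat P-P_{\mathcal F})\phi_{\mathcal F}+O(\epsilon_I^2).
\end{aligned} \tag{A3}
$$

By Lemma 2, the variance of $\sqrt I(\hat P-P_{\mathcal F})\phi_{\mathcal F}$ under randomization of $\mathcal F$ is

$$
P_{\mathcal F}\phi_{\mathcal F}^2-\Pi_{\mathcal F}(K\phi_{\mathcal F})^2=v-\Pi_{\mathcal F}\mu^2+o(1)\le v-H+o(1).
$$

The summands are independent and uniformly bounded. Along any subsequence on which the variance converges, the statistic therefore has a normal limit, possibly degenerate. It follows that $b_{\mathcal F}\le\zeta\sqrt{v-H}+o(1)$. By (A3), every retained $\theta_{\mathcal F}$ lies within $\{\zeta\sqrt{v-H}+o(1)\}/(q\sqrt I)$ of the single point $\theta_P+\hat P\phi/q$. ∎

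### A.3 Proof of Theorem 2

By Lemma 3(a), the scores are dense among the centered functions in $L^2(P)$. Lemma 1 thus applies with $f=V$ to every $\Pi$ such that $M\Pi=P$ and $\Pi\mu^2<\sigma^2$. Optimizing over $\Pi$ gives the lower bound, which is trivial if no such $\Pi$ exists.

If $\mathcal R$ is finite and $Kg=0$ on $\mathcal S_P$, then $g$ is orthogonal to all scores. It is therefore constant on the support of $P$, and the constant must be zero. This proves uniqueness.

For compact $\mathcal R$, make two changes to (A2). Compute the first statistic on a partition of the records into $N=O(\log^4(I+2))$ cells whose diameters tend to zero. In the second statistic, use $V_{\theta_{\mathcal F}}$ in place of $\phi_{\mathcal F}$. Finite-sample validity follows as before. The retained pairs of tables and data form a Borel set, so the endpoints are universally measurable.

By the Cauchy–Schwarz inequality, the cell probabilities under $\hat P$ and under a retained $P_{\mathcal F}$ differ in total by at most $\{N/(\alpha_II)\}^{1/2}\to0$. Since $\hat P\to P$ weakly almost surely, every sequence of retained tables has $P_{\mathcal F}\to P$. Lemma 2 and the argument of A.2 give $b_{\mathcal F}\le\zeta\sqrt{\sigma^2-H}+o(1)$. Finally, $P_{\mathcal F}V_{\theta_{\mathcal F}}=0$, and $\hat PV_\theta$ is affine in $\theta$ with slope tending to $-q$. This gives the stated length. ∎

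### A.4 Proof of Theorem 3

Lemma 3(b) identifies the feasible functions. The pair $(R_{0_a},R_{0_b})$ is exchangeable under $P$, so its symmetric and antisymmetric functions are orthogonal. The projection of $V$ on the antisymmetric functions is therefore the antisymmetric part of $\psi$.

If the four units are exchangeable, $P$ is unchanged when the two control outcomes are swapped and the encouraged arms are held fixed. Each $\phi$ in (4) is unchanged by this swap, so it is orthogonal to every antisymmetric function. Moreover, $V-\phi$ equals $(R_{0_b}-R_{0_a})/2$ for always-compliers and $R_{0_a}-R_{0_b}$ for switchers. Thus $\phi$ is the minimizer, and Pythagoras' theorem gives $v$. ∎

### A.5 Proof of Theorem 4

In case (b), Condition 1 holds with $G_d=F_d$. By Theorem 2, it suffices in both cases to show $H(P)=0$. In case (a), the true law already has $\mu=0$.

In case (b), the four treatments are independent under $P$. Given them, the outcomes are independent with laws $F_{D_z}$. Also, $\theta_P$ is the difference between the means of $F_1$ and $F_0$. We construct a law for one pair and draw the two pairs of a stratum independently from it.

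*Step 1: Types.* For $g\in\{a,b\}$, let $x_g=P(D_{0_g}=1)$ and $y_g=P(D_{1_g}=0)$. Give the pair the following behavior under IV $g$.

| Behavior | Probability |
|---|---|
| Two compliers | $1-x_g-y_g$ |
| Two always-takers | $x_g(1-y_g)$ |
| Two never-takers | $y_g(1-x_g)$ |
| One always-taker and one never-taker | $2x_gy_g$ |

After randomization within the pair, $(D_{1_g},D_{0_g})$ equals $(1,1)$, $(0,0)$, $(0,1)$ and $(1,0)$ with probabilities $x_g(1-y_g)$, $y_g(1-x_g)$, $x_gy_g$ and $(1-x_g)(1-y_g)$. These agree with $P$.

Couple the two behaviors so that two compliers under $a$ remain compliers under $b$. If the target group is the switchers, couple the remaining mass $q$ of complier pairs under $b$ with the last row under $a$. This is possible by (5). Complete the coupling arbitrarily.

Every unit now has one of the seven types, and every pair contains two target units or none. In a target pair, exactly one unit takes the treatment under every assignment.

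*Step 2: Outcomes.* In a pair without target units, draw the four potential outcomes independently, with each $r_d$ from $F_d$.

In a target pair, call the outcomes $(r_0,r_1)$ and $(r_0',r_1')$. Let each of $(r_1,r_0')$ and $(r_1',r_0)$ have law $F_1\otimes F_0$, and couple them so that

$$
(r_1-r_0')+(r_1'-r_0)=2\theta_P. \tag{A4}
$$

To do so, draw the first difference, set the second by (A4), and draw each vector from its conditional law given its difference. Symmetry ensures that the second vector has the right law.

Any assignment reveals just one of these two vectors. Given the treatments, the observed outcomes are therefore independent with laws $F_{D_z}$, and the record law is $P$. By (A4), the two effects in a target pair sum to $2\theta_P$. Hence $\mu=0$ in every stratum. ∎

### A.6 Proof of Theorem 5

*Step 1: Lower bounds.* Let units be independent, and let $s_d^2$ be the variance of $r_d$ in the target group. Then

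$$
\sigma^2=\sum_zc_z^2\operatorname{Var}(Y_z),\qquad \Pi\mu^2=\frac q4\operatorname{Var}(r_1-r_0\mid\text{target}).
$$

Apply the law of total variance in arms $1_a,0_a$ for always-compliers, or in arms $1_b,0_b$ for switchers. This gives $\sigma^2\ge q(s_1^2+s_0^2)$. Since $\operatorname{Var}(r_1-r_0\mid\text{target})\le2(s_1^2+s_0^2)$, we obtain $H\le\sigma^2/2$.

The always-compliers form a single type, so we can make their $r_0$ and $r_1$ independent without changing $P$. For them, $H\le\sigma^2/4$. Theorem 2 now gives the bounds in the first row. Under Condition 2, (4) gives $v\ge\sigma^2/2$ for always-compliers, so $v-H\ge\sigma^2/4$.

*Step 2: Examples.* In each example, a *compatible* law is an invariant $\Pi$ with the same record law. When $q=1$, a compatible law has only target units.

(i) Take independent always-compliers with $r_1=0$ and $r_0\sim\text{Bernoulli}(\epsilon)$. Then $\theta_P=-\epsilon$ and $\sigma^2=\epsilon(1-\epsilon)$. Under a compatible law, $4\mu=4\epsilon-X$ for an integer-valued $X$ with mean $4\epsilon$. Since $X^2\ge X$, we have $H\ge\epsilon(1-4\epsilon)/4$. Thus $H/\sigma^2\to1/4$ as $\epsilon\to0$. The expression for $v$ in (4) equals $\sigma^2/2$.

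(ii) Take independent switchers, half of type SW-A with $(r_0,r_1)=(0,1)$ and half of type SW-N with $(r_0,r_1)=(1,0)$. Then $\theta_P=0$ and $\sigma^2=1/2$. Under a compatible law, arm $0_a$ shows that half the units are SW-A with $r_1=1$ and half are SW-N with $r_0=1$. Arms $1_b$ and $0_b$ have event probability $1/2$, which forces the remaining outcomes to be zero. Each arm then reveals its unit completely, so the compatible law is unique. It has $H=1/4=\sigma^2/2$.

(iii) Take independent units, half of type SW-N with $(r_0,r_1)=(0,0)$ and half of type ACO with $(r_0,r_1)=(1,0)$. For switchers, $\theta_P=0$ and $\sigma^2=1/2$. Also $Y_{1_a}=Y_{1_b}=0$, so the expression for $v$ in (4) is zero.

(iv) Take four identical units, of type ACO or SW-N according to the target group. Let their common $(r_0,r_1)$ be $(0,1)$ or $(1,0)$ with equal probability. Then $\theta_P=0$ and $\sigma^2=1$. Every record has untreated controls, $R_{0_a}=R_{0_b}$ and $R_{1_b}=1-R_{0_b}$. In any compatible stratum, the four values of $r_0$ must therefore agree, and $r_1=1-r_0$ for each unit. Hence $H=1=\sigma^2$.

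*Step 3: Imposing overlap.* Let $Q$ be the uniform law on all units for Condition 1, or on all units of types ANT, SW-N and ACO for Condition 2. In (i)–(iii), mix the unit law with $Q$, giving $Q$ weight $\eta$. In (iv), mix the stratum law with $Q^{\otimes4}$ in the same way. The required condition then holds in each case used below.

As $\eta\to0$, $\sigma^2$ and the expressions in (4) are continuous, and $H$ is lower semicontinuous by Lemma 2. By Theorem 1, $(\ell^*/\ell_0)^2=(v-H)/\sigma^2$.

Under Condition 1, $v=\sigma^2$. Example (i), with $\epsilon\to0$ after $\eta\to0$, gives the value $3/4$, and example (ii) gives $1/2$. Under Condition 2, examples (i) and (iii) give $1/4$ and $0$. Example (iv) gives $0$ under either condition, because $v\le\sigma^2$. Taking square roots completes the table. ∎
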